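# A General Characterization of the Communication Complexity of Proper Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-party agnostic learning, each player holds part of a dataset, and the players must agree on a hypothesis whose risk on the pooled data is within $\varepsilon$ of the best in a given class. Efficient protocols are known for convex losses, and realizable classification has a combinatorial characterization. No characterization is known in the agnostic case, where the existing bounds differ polynomially even for half-planes. In this paper, we characterize the communication complexity of proper agnostic learning for every finite class and every bounded loss. Both the randomized and the deterministic complexity are given by one combinatorial parameter, the *blame dimension*, up to polylogarithmic factors and a constant rescaling of $\varepsilon$. Hence randomization never helps by more than such factors, and for binary classification neither does interaction. For halfspaces in $\mathbb R^d$ the complexity is $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$, which answers a question of Kane, Livni, Moran and Yehudayoff.

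## 1 Introduction

Distributed learning asks how much two data holders must communicate in order to fit a model to their combined data (Balcan et al., 2012; Daumé et al., 2012). We consider the proper agnostic setting. The data are arbitrary and arbitrarily split, and the output must belong to the given hypothesis class.

For realizable binary classification, Kane et al. (2019) characterize the classes that can be properly learned with little communication. In the agnostic case, they give a proper protocol of cost $\widetilde O(\varepsilon^{-2d/(d+1)})$ for VC dimension $d$, and a lower bound of $\widetilde\Omega(1/\varepsilon)$ for one class. They leave open whether the upper bound is tight, even for half-planes. We study the broader question: *Which property of a hypothesis class and a loss determines the communication needed for agnostic learning?*

We obtain the following results.

- We define the blame dimension $b(\varepsilon)$, and prove that every randomized protocol needs $\widetilde\Omega(b(6\varepsilon))$ bits, however many rounds it uses. The only assumption on the loss is boundedness.
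- We give a deterministic protocol that uses $\widetilde O(b(\varepsilon/4)+1)$ bits. Thus every learning protocol can be derandomized at polylogarithmic cost.
- We show that $b(\varepsilon)\le d+1$ for convex losses on $\mathbb R^d$. For binary classification, $b(\varepsilon)$ is a fat-shattering dimension, and a one-way protocol is near-optimal for every class. For each $d$, the exponent of Kane et al. is tight.

### 1.1 Setup

Let $\mathcal H$ be a finite set of hypotheses, $\mathcal Z$ a finite set of examples, and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. Alice and Bob hold distributions $p$ and $q$ on $\mathcal Z$, such as the empirical distributions of two datasets of equal size. Define
$$L_p(h):=\sum_z p(z)\ell(h,z),\qquad F_{p,q}(h):=L_p(h)+L_q(h),\qquad \mathrm{OPT}(p,q):=\min_{h\in\mathcal H}F_{p,q}(h).$$

For $\varepsilon\in(0,1]$, a protocol must end with both players knowing some $\hat h\in\mathcal H$ such that $F_{p,q}(\hat h)\le \mathrm{OPT}(p,q)+\varepsilon$. Let $D_\varepsilon$ be the smallest worst-case number of bits sent by a deterministic protocol. Let $R_\varepsilon\le D_\varepsilon$ be the same quantity for protocols with shared randomness that succeed with probability at least $2/3$ on every input. Local computation is unrestricted.

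**Blame Dimension.** An *$\varepsilon$-witness of dimension $m$* consists of hypotheses $h_1,\dots,h_m$, reals $v,\theta_1,\dots,\theta_m$, and an input pair $(p_x,q_x)$ for each $x\in\{\pm1\}^m$, such that
$$\mathrm{OPT}(p_x,q_x)\ge v+\varepsilon,\qquad
\begin{cases}L_{p_x}(h_i)\le\theta_i&\text{if }x_i=-1,\\ L_{q_x}(h_i)\le v-\theta_i&\text{if }x_i=+1.\end{cases}\tag{1}$$
The *blame dimension* $b(\varepsilon)$ is the largest dimension of an $\varepsilon$-witness.

To interpret (1), split the target value $v$ into a budget $\theta_i$ for Alice and a budget $v-\theta_i$ for Bob. Each $h_i$ misses the target, and exactly one player is over budget. The blame can be assigned in all $2^m$ ways. When $m\ge1$, both budgets are nonnegative, so $v\ge0$.

**Other Notation.** We write $\Lambda:=\log(e|\mathcal H||\mathcal Z|/\varepsilon)$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\Lambda$. For infinite classes of fixed dimension $d$, it hides powers of $\log(1/\varepsilon)$ and constants depending on $d$.

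### 1.2 Related Work

**Upper Bounds for Distributed Learning.** Boosting gives efficient improper protocols for realizable data (Balcan et al., 2012; Daumé et al., 2012). Efficient protocols also exist when the error may be a constant multiple of the optimum (Balcan et al., 2012; Chen et al., 2016), or when few examples are misclassified (Filmus et al., 2022). For convex objectives, cutting-plane methods give polylogarithmic dependence on $1/\varepsilon$ (Tsitsiklis and Luo, 1987).

**Lower Bounds for Distributed Learning.** The agnostic lower bounds of Kane et al. (2019) and Filmus et al. (2022) embed set disjointness into the class of singletons. Braverman et al. (2021) treat realizable halfspaces. Huang and Yi (2014) use discrepancy to lower bound the cost of approximating the measures of all sets in a range space, which is a more demanding task than finding one good hypothesis. We are not aware of an earlier agnostic lower bound that is near-tight for every class.

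**Experimental Design and Partial Concepts.** One case of our lower bound uses a technique of Ma and Scarlett (2026), who construct hard kernel bandit instances from the normalized support vectors of a regularized $D$-optimal design. We combine it with the sparsification theorem of Batson et al. (2012) and the $\ell_\infty$ lower bound of Bar-Yossef et al. (2004). Both of our theorems use the halving argument of Alon et al. (2021) for partial concept classes. Our protocol eliminates certificates in the manner of Aho et al. (1983).

## 2 The General Lower Bound

### 2.1 Statement of Results

We state the lower bound together with its counterpart, which is proved in Section 3.

**Theorem 1.** *For every $\mathcal H,\mathcal Z,\ell$ and $\varepsilon$ as in Section 1.1,*
$$R_\varepsilon\ \ge\ \frac{c\,b(6\varepsilon)}{\Lambda^6}-C\Lambda .$$

**Theorem 2.** *In the same setting, $D_\varepsilon\le C\,(b(\varepsilon/4)+1)\,\Lambda^3$.*

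Combining the two theorems gives a general derandomization.

**Corollary 3.** *If $\varepsilon\le1/24$, then $D_{24\varepsilon}\le C\Lambda^9(R_\varepsilon+\Lambda)$.*

### 2.2 Proofs

A witness embeds the equality problem into learning. This is not enough for Theorem 1, because a randomized protocol can test equality by hashing. We defeat hashing by mixing the witness inputs with noisy weights. The difficulty is that the noise must not push any hypothesis below the target value, and a witness gives no control over how sensitive the other hypotheses are.

We therefore distinguish two cases. If many hypotheses are highly sensitive, an optimal design turns them into a hard instance of their own (Lemma 6). Otherwise, we pass to a sub-witness on which no hypothesis is highly sensitive, and add noise directly (Lemma 7).

Throughout, fix $v\ge0$ and set $\rho:=C_0\Lambda$, where $C_0$ is a sufficiently large absolute constant. Call a pair *admissible* if $\mathrm{OPT}(p,q)\ge v+6\varepsilon$. Mixtures of admissible pairs are admissible. For a family of admissible pairs $(p_x,q_x)$, define the *slack*
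$$s_x(h):=F_{p_x,q_x}(h)-v\in[6\varepsilon,2].$$

Both cases reduce from the same problem. For an integer $\kappa\ge2$, call $\alpha,\beta\in\{0,\dots,\kappa\}^m$ *close* if $\|\alpha-\beta\|_\infty\le1$, and *far* if $\|\alpha-\beta\|_\infty=\kappa$.

**Lemma 4.** *Suppose that, using only shared randomness, Alice can map $\alpha$ to $p$ and Bob can map $\beta$ to $q$ so that:*

1. *on close inputs, $\mathrm{OPT}(p,q)\ge v+3\varepsilon$ with probability at least $0.99$;*
2. *on far inputs, $\mathrm{OPT}(p,q)\le v+\varepsilon$ with probability at least $1/5$.*

*Then $m\le C\kappa^2(R_\varepsilon+\Lambda)$.*

*Proof.* The players run the learner and exchange $L_p(\hat h)$ and $L_q(\hat h)$ to accuracy $\varepsilon/8$. They declare "far" if the sum is below $v+5\varepsilon/2$. This has probability at most $0.01$ on close inputs and at least $2/15$ on far inputs. A constant number of repetitions separates the two cases, and Lemma A.4 applies. ∎

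The next lemma supplies directions that each move one feature by a unit, and that jointly move no feature by much. The normalization (2) is that of Ma and Scarlett (2026).

**Lemma 5.** *Let $\Phi\subset\mathbb R^k$ be a finite set that contains $r_ie_i$, with $r_i\ge\rho$, for each standard basis vector $e_i$. Then there are $m\ge k/36$ points $\phi_1,\dots,\phi_m\in\Phi$ and vectors $w_1,\dots,w_m\in\mathbb R^k$ such that*
$$\langle w_j,\phi_j\rangle=1,\qquad \max_{\phi\in\Phi}\sum_j\langle w_j,\phi\rangle^2\le144,\qquad \sum_jw_jw_j^\top\preceq\frac{288}{\rho^2}I .$$

*Proof.* **Step 1: Choose the design.** Let $\lambda:=\rho^2/k$. Choose a distribution $\nu$ on $\Phi$ that maximizes $\log\det(M+\lambda I)$, where $M:=\mathbb E_\nu[\phi\phi^\top]$. Put
$$V:=M+\lambda I,\qquad d_{\rm eff}:=\operatorname{tr}(MV^{-1})=k-\lambda\operatorname{tr}V^{-1}.$$

The derivative of the objective towards the point mass at $\phi$ is $\phi^\top V^{-1}\phi-d_{\rm eff}$. It is nonpositive by optimality and has mean zero under $\nu$, so it vanishes on the support of $\nu$ (Kiefer and Wolfowitz, 1960). Hence the vectors $u_\phi:=d_{\rm eff}^{-1/2}V^{-1/2}\phi$ satisfy
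$$\|u_\phi\|\le1\ \text{ on }\Phi,\qquad \|u_\phi\|=1\ \text{ on }\operatorname{supp}\nu,\qquad \mathbb E_\nu[u_\phi u_\phi^\top]\preceq I/d_{\rm eff}.\tag{2}$$
Averaging $\phi^\top V^{-1}\phi\le d_{\rm eff}$ over the points $r_ie_i$ gives $\lambda\operatorname{tr}V^{-1}\le d_{\rm eff}$. Thus $d_{\rm eff}\ge k/2$.

**Step 2: Select support points.** Apply Lemma A.5 to the vectors $\sqrt{\nu(\phi)}\,u_\phi$. This gives weights $c_\phi\ge0$ on $\operatorname{supp}\nu$, at most $4k$ of them nonzero, with
$$\sum c_\phi\ge1,\qquad \sum c_\phi u_\phi u_\phi^\top\preceq\frac{18}{k}I.$$
The first inequality follows by taking traces, and the second implies $c_\phi\le18/k$.

The weights below $1/(8k)$ sum to at most $1/2$. So there are $m\ge k/36$ points $\phi_j$ of weight at least $1/(8k)$, and they satisfy $\sum_ju_{\phi_j}u_{\phi_j}^\top\preceq144I$.

Set $w_j:=d_{\rm eff}^{-1/2}V^{-1/2}u_{\phi_j}$. Then $\langle w_j,\phi\rangle=\langle u_{\phi_j},u_\phi\rangle$, which gives the first two claims. The third follows from $V\succeq\lambda I$ and $d_{\rm eff}\lambda\ge\rho^2/2$. ∎

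We now treat the first case. Admissible pairs $(p_x,q_x)$, indexed by $x\in\{\pm1\}^k$, form a *rigid family* if there are $h_i\in\mathcal H$, $\theta_i\in\mathbb R$ and $\sigma_i>0$ such that, for all $x$ and $i$,
$$s_x(h_i)\le\sigma_i,\qquad x_i\,(L_{p_x}(h_i)-\theta_i)\ge\rho\sigma_i.\tag{3}$$

**Lemma 6.** *Every rigid family has dimension $k\le C\Lambda(R_\varepsilon+\Lambda)$.*

*Proof.* **Step 1: Linearize the family.** Consider the convex hull of the vectors $\big((L_{p_x}(h_i)-\theta_i)/(\rho\sigma_i)\big)_{i\le k}$. By (3), its support function is at least the $\ell_1$ norm, so it contains $[-1,1]^k$. Mixtures preserve admissibility and the bounds on the slack. We may therefore assume that
$$L_{p_x}(h_i)=\theta_i+\rho\sigma_ix_i .$$

For a function $f$ on the cube, with $x$ uniform, write
$$\bar f:=\mathbb Ef(x),\qquad \hat f:=\mathbb E[xf(x)]\in\mathbb R^k,\qquad f[w]:=\bar f+\langle w,\hat f\rangle .$$
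Applying this to $x\mapsto p_x(z)$ and $x\mapsto q_x(z)$ defines signed measures $p[w]$ and $q[w]$ of total mass one. Define
$$\phi(h):=\frac{\mathbb E[xL_{p_x}(h)]}{\bar s(h)}.$$
Then $\phi(h_i)=r_ie_i$ with $r_i\ge\rho$. Apply Lemma 5 to $\Phi=\{\phi(h):h\in\mathcal H\}$.

**Step 2: Construct the inputs.** Let $\xi\in\{\pm1\}^m$ be shared uniform signs. Given $\alpha$ and $\beta$, the players form
$$w_A:=\frac2\kappa\sum_j\xi_j\alpha_jw_j,\qquad w_B:=\frac2\kappa\sum_j\xi_j\beta_jw_j .$$
With $U$ the uniform distribution on $\mathcal Z$, they use
$$p:=\frac{p[w_A]+\frac\varepsilon4U}{1+\varepsilon/4},\qquad q:=\frac{q[w_B]+\frac\varepsilon4U}{1+\varepsilon/4}.$$
A player whose measure has a negative entry uses $U$ instead.

Let $f$ be any of the functions
$$p_x(z)+\frac{\varepsilon}{4|\mathcal Z|},\qquad q_x(z)+\frac{\varepsilon}{4|\mathcal Z|},\qquad s_x(h).$$
Each is positive with $\max f\le e^{2\Lambda}\min f$, so Lemma A.2 gives $\|\hat f\|\le2\sqrt\Lambda\,\bar f$. By Lemma 5,
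$$\sum_j\langle w_j,\hat f\rangle^2\le C\Lambda\bar f^2/\rho^2.$$
For large $C_0$, Hoeffding's inequality and a union bound show that, with probability at least $0.995$, all these functions satisfy
$$|\langle w_A,\hat f\rangle|\le\bar f/6,\qquad|\langle w_B,\hat f\rangle|\le\bar f/6.\tag{4}$$

On this event, $p$ and $q$ are distributions, and their risks are within $\varepsilon/4$ of those of $p[w_A]$ and $q[w_B]$. By linearity,
$$L_{p[w_A]}(h)+L_{q[w_B]}(h)-v=s(h)[w_B]+\bar s(h)\langle w_A-w_B,\phi(h)\rangle .$$
Consequently, for every $h$,
$$\Big|F_{p,q}(h)-v-\bar s(h)\big(1+\langle w_A-w_B,\phi(h)\rangle\big)\Big|\le\frac{\bar s(h)}6+\frac\varepsilon2.\tag{5}$$

**Step 3: Separate close and far inputs.** Take $\kappa:=\lceil C\sqrt\Lambda\rceil$ with $C$ large. On close inputs, $\langle w_A-w_B,\phi(h)\rangle$ is a Rademacher sum whose squared coefficients total at most $576/\kappa^2$. With probability at least $0.995$, its absolute value is at most $1/6$ for all $h$. Then (5) gives
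$$F_{p,q}(h)-v\ge\tfrac23\bar s(h)-\tfrac\varepsilon2\ge3\varepsilon\qquad\text{for all }h.$$

On far inputs, choose $j$ with $|\alpha_j-\beta_j|=\kappa$, and $h$ with $\phi(h)=\phi_j$. Then $\langle w_A-w_B,\phi_j\rangle$ equals $\pm2\xi_j$ plus an independent symmetric variable. It is at most $-2$ with probability at least $1/4$. If (4) also holds, then (5) gives $F_{p,q}(h)\le v+\varepsilon$.

Lemma 4 now yields $k/36\le m\le C\Lambda(R_\varepsilon+\Lambda)$. ∎

For the second case, call a $6\varepsilon$-witness with value $v$ *regular* if for each $h\in\mathcal H$ there is a real $c_h$ such that
$$|L_{p_x}(h)-c_h|\le5\rho\,s_x(h)\qquad\text{for all }x.\tag{6}$$

**Lemma 7.** *Every regular witness has dimension $m\le C\Lambda^6(R_\varepsilon+\Lambda)$.*

*Proof.* **Step 1: Construct the inputs.** For $w\in\mathbb R^m$, let $\mu_w$ be the product distribution on $\{\pm1\}^m$ proportional to $e^{\langle w,x\rangle}$. The players share independent uniform signs $\xi_i$ and uniform angles $\omega_i\in[0,2\pi)$. They set
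$$w_{A,i}:=2\Lambda\cos(\omega_i+\xi_i\pi\alpha_i/\kappa),\qquad w_{B,i}:=2\Lambda\cos(\omega_i+\xi_i\pi\beta_i/\kappa).$$
Write $\mathbb E_A$ and $\mathbb E_B$ for expectations over $x\sim\mu_{w_A}$ and $x\sim\mu_{w_B}$. Alice uses $p:=\mathbb E_Ap_x$ and Bob uses $q:=\mathbb E_Bq_x$.

**Step 2: Far inputs.** If $|\alpha_i-\beta_i|=\kappa$, then $w_{B,i}=-w_{A,i}$. With probability $1/3$, we have $w_{A,i}\le-\Lambda$. In that case, $\mu_{w_A}(x_i=+1)$ and $\mu_{w_B}(x_i=-1)$ are both at most $e^{-2\Lambda}\le\varepsilon/2$. By (1),
$$F_{p,q}(h_i)\le(\theta_i+\varepsilon/2)+(v-\theta_i+\varepsilon/2)=v+\varepsilon.$$

**Step 3: Close inputs.** The angles
$$\psi_i:=\omega_i+\frac{\xi_i\pi(\alpha_i+\beta_i)}{2\kappa}\pmod{2\pi}$$
are uniform and independent of $\xi$. Condition on them. Then $w_A=w(\xi)$ and $w_B=w(-\xi)$, where
$$w_i(\xi_i):=2\Lambda\cos\Big(\psi_i+\frac{\xi_i\pi(\alpha_i-\beta_i)}{2\kappa}\Big),\qquad |w_i(1)-w_i(-1)|\le\frac{2\pi\Lambda}\kappa .$$

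Define $f_x(h):=L_{p_x}(h)-c_h+6\rho s_x(h)$. By (6), $\rho s_x(h)\le f_x(h)\le11\rho s_x(h)$. So, as functions of $x$, both $f_x(h)$ and $s_x(h)$ are positive, with maximum at most $e^{2\Lambda}$ times their minimum.

Apply Lemma A.3 to these $2|\mathcal H|$ functions. With probability at least $0.99$, the logarithms of their expectations under $\mathbb E_A$ and $\mathbb E_B$ all differ by at most $C\Lambda^2/\kappa$. Take $\kappa:=\lceil C'\rho\Lambda^2\rceil$, with $C'$ large enough that each ratio $\mathbb E_A/\mathbb E_B$ is within $1/(34\rho)$ of one. Then
$$|\mathbb E_AL_{p_x}(h)-\mathbb E_BL_{p_x}(h)|\le\frac{\mathbb E_Bf_x(h)+6\rho\,\mathbb E_Bs_x(h)}{34\rho}\le\frac12\mathbb E_Bs_x(h).$$
It follows that, for all $h$,
$$F_{p,q}(h)-v=\mathbb E_Bs_x(h)+\mathbb E_AL_{p_x}(h)-\mathbb E_BL_{p_x}(h)\ge\tfrac12\mathbb E_Bs_x(h)\ge3\varepsilon .$$
Since $\kappa=O(\Lambda^3)$, Lemma 4 completes the proof. ∎

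It remains to show that one of the two cases always occurs.

*Proof of Theorem 1.* Take a $6\varepsilon$-witness of dimension $m=b(6\varepsilon)\ge1$, with value $v$. Let $\mathcal J$ be the set of triples $(h,\sigma,\theta)$ with
$$h\in\mathcal H,\qquad \sigma\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap[0,4],\qquad \theta\in\varepsilon\mathbb Z\cap[0,1].$$
Then $\log|\mathcal J|=O(\Lambda)$. For each $x$, define a partial function on $\mathcal J$ by
$$\chi_x(h,\sigma,\theta):=\begin{cases}+1&\text{if }s_x(h)\le\sigma\text{ and }L_{p_x}(h)\ge\theta+\rho\sigma,\\-1&\text{if }s_x(h)\le\sigma\text{ and }L_{p_x}(h)\le\theta-\rho\sigma,\\ *&\text{otherwise.}\end{cases}$$

Let $k$ be the VC dimension of $\{\chi_x\}$. A shattered set of size $k$ gives a rigid family, so Lemma 6 implies $k\le C\Lambda(R_\varepsilon+\Lambda)$. By Lemma A.1(b), every $\chi_x$ extends to a total function from a family $\mathcal G$ with
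$$\log_2|\mathcal G|\le Ck\Lambda^2\le C\Lambda^3(R_\varepsilon+\Lambda).$$
If $m\le2\log_2|\mathcal G|$, we are done.

Otherwise, a single $g\in\mathcal G$ extends $\chi_x$ for more than $2^{m/2}$ vectors $x$. Since $\sum_{j\le m/10}\binom mj\le2^{m/2}$, the Sauer–Shelah lemma shows that these vectors shatter a set of more than $m/10$ coordinates. Keep one vector for each sign pattern on this set. This gives a $6\varepsilon$-witness of dimension greater than $m/10$, and we claim that it is regular.

Fix $h$. Among the retained vectors, let $x'$ minimize $s_{x'}(h)$, and set $c_h:=L_{p_{x'}}(h)$. For any retained $x$, choose an allowed $\sigma\in[s_x(h),2s_x(h)]$, so that both slacks are at most $\sigma$. If $|L_{p_x}(h)-c_h|\ge2\rho\sigma+\varepsilon$, then $\chi_x$ and $\chi_{x'}$ have opposite signs at some $(h,\sigma,\theta)$. This is impossible, because $g$ extends both. Hence
$$|L_{p_x}(h)-c_h|<4\rho s_x(h)+\varepsilon\le5\rho s_x(h),$$
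which is (6). Lemma 7 gives $m\le C\Lambda^6(R_\varepsilon+\Lambda)$. ∎

## 3 A Matching Deterministic Protocol

The protocol proposes a public assignment of blame, and a player who is blamed wrongly objects. The blame dimension bounds the number of objections.

*Proof of Theorem 2.* Let $\eta:=\varepsilon/4$ and $\Theta:=\{0,\eta,\dots,\lceil1/\eta\rceil\eta\}$.

**Step 1: Test a value $v$.** Each pair $(p',q')$ with $\mathrm{OPT}(p',q')\ge v+\eta$ defines a partial function on $\mathcal H\times\Theta$. Its value at $(h,\theta)$ is $-1$ if $L_{p'}(h)\le\theta$, it is $+1$ if $L_{q'}(h)\le v-\theta$, and it is $*$ otherwise. The two inequalities cannot both hold. The class $\mathcal C$ of these functions is public, and its VC dimension is at most $b(\eta)$ by (1).

The players repeat the following steps, using the function $g_{\mathcal C}$ and the corrections of Lemma A.1.

1. If $\mathcal C$ is empty, they return LOW.
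2. Alice looks for $(h,\theta)$ with $g_{\mathcal C}(h,\theta)=+1$ and $L_p(h)\le\theta$. Bob looks for $(h,\theta)$ with $g_{\mathcal C}(h,\theta)=-1$ and $L_q(h)\le v-\theta$.
3. If neither finds such an index, they return HIGH. Otherwise one index is announced, and they correct $\mathcal C$ there.

By Lemma A.1(a), the test uses $O((b(\eta)+1)\Lambda^2)$ bits.

**Step 2: Interpret the outcome.** Suppose the test returns HIGH. Given $h$, choose $\theta\in\Theta$ with $L_p(h)\le\theta<L_p(h)+\eta$. Alice did not object, so $g_{\mathcal C}(h,\theta)=-1$. Bob did not object, so $L_q(h)>v-\theta$. Therefore $\mathrm{OPT}(p,q)>v-\eta$.

Suppose the test returns LOW. Let $P$ be the set of pairs that satisfy all announced inequalities. It is public, compact and convex, and it contains $(p,q)$. Every pair in $P$ has $\mathrm{OPT}<v+\eta$, since otherwise its partial function would have survived every correction. By the minimax theorem, there is a public distribution $\pi$ on $\mathcal H$ with $\mathbb E_{h\sim\pi}F_{p',q'}(h)\le v+\eta$ for all $(p',q')\in P$.

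**Step 3: Find a hypothesis.** The test returns HIGH at $v=-\eta$, and LOW whenever $v\ge2+\eta$. A binary search over $\eta\mathbb Z$ therefore uses $O(\Lambda)$ tests to find a value $v$ with outcome HIGH at $v$ and LOW at $v+\eta$. The distribution obtained from the latter test satisfies
$$\mathbb E_\pi F_{p,q}\le v+2\eta<\mathrm{OPT}(p,q)+3\eta .$$

The players split the support of $\pi$ into two parts of nearly equal size. They exchange their conditional mean risks on both parts to accuracy $\eta/(4\lceil\log_2|\mathcal H|\rceil)$, and condition $\pi$ on the part with the smaller reported sum. After at most $\lceil\log_2|\mathcal H|\rceil$ such steps, one hypothesis remains, and the mean has increased by at most $\eta$. This costs $O(\Lambda^2)$ bits, and the output is within $4\eta=\varepsilon$ of optimal. ∎

## 4 Consequences and Comparisons

Table 1 summarizes this section. The lower bounds in its last two rows improve on the $\widetilde\Omega(1/\varepsilon)$ bound of Kane et al. (2019) for every $d\ge2$.

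| Setting | Communication | Source of the upper bound |
|---|---|---|
| Any bounded loss | $\widetilde\Theta(b(\varepsilon)+1)$ | Theorem 2 |
| Convex loss on $\mathbb R^d$ | $\widetilde O(d)$ | Proposition 8 |
| Any binary class | $\widetilde\Theta(\mathrm{fat}(\varepsilon)+1)$ | Proposition 9 (one-way) |
| Halfspaces in $\mathbb R^d$ | $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$ | Matoušek et al. (1993) |
| Worst class of VC dimension $d$ | $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$ | Kane et al. (2019) |

*Table 1: Communication needed for proper agnostic learning, up to a constant rescaling of $\varepsilon$.*

### 4.1 When Does Interaction Help?

Let $\mathrm{fat}(\gamma)$ be the fat-shattering dimension of the risk functions $L_p$ on $\mathcal H$. This is the largest $m$ for which there are hypotheses $h_i$, reals $t_i$ and distributions $p_x$ such that $x_i(L_{p_x}(h_i)-t_i)\ge\gamma$ for all $x\in\{\pm1\}^m$ and all $i$. It governs the cost of sending an entire risk function.

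**Convex Losses.** Here the blame dimension stays bounded as $\varepsilon\to0$, regardless of how many different risk functions there are.

**Proposition 8.** *Let $\ell(\cdot,z)$ be convex and continuous on a compact convex set $W\subset\mathbb R^d$. Suppose that minimizing any $F_{p,q}$ over $\mathcal H\subset W$ instead of $W$ loses at most $\varepsilon/2$. Then $b(\varepsilon)\le d+1$.*

*Proof.* Each pair in an $\varepsilon$-witness satisfies $L_{p_x}\ge v+\varepsilon/2-L_{q_x}$ on $W$. By convex separation, there is an affine function $a_x$ with $v+\varepsilon/4-L_{q_x}\le a_x\le L_{p_x}$. By (1), $a_x(h_i)>\theta_i$ exactly when $x_i=+1$. Affine functions on $\mathbb R^d$ have pseudo-dimension $d+1$. ∎

Some logarithmic factor in Theorem 2 is therefore necessary. For $\ell(h,z)=|h-z|$ on a fine grid in $[0,1]$, we have $b(\varepsilon)\le2$, yet agreeing on a solution takes $\Omega(\log(1/\varepsilon))$ bits when the output must be determined by the transcript.

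**Symmetric Losses.** Call $\ell$ *symmetric* if each $z$ has a partner $z'$ with $\ell(\cdot,z')=1-\ell(\cdot,z)$. Flipping the label shows that the binary zero-one loss is symmetric.

**Proposition 9.** *If $\ell$ is symmetric, then $b(\varepsilon)=\mathrm{fat}(\varepsilon/2)$. Moreover, Bob can find an $\varepsilon$-optimal hypothesis after one deterministic message of $O(b(\varepsilon/4)\Lambda^2)$ bits from Alice.*

*Proof.* In any witness, $x_i=+1$ implies $L_{p_x}(h_i)\ge\theta_i+\varepsilon$. So $b(\varepsilon)\le\mathrm{fat}(\varepsilon/2)$ for every loss.

Conversely, take distributions $p_x$ that shatter at scale $\varepsilon/2$. Form $q_x$ from $p_x$ by replacing each example with its partner. Then $F_{p_x,q_x}\equiv1$, and (1) holds with $v=1-\varepsilon$ and $\theta_i=t_i-\varepsilon/2$.

For the protocol, associate with $p$ a partial function of $(h,\theta)$, where $\theta\in\frac\varepsilon8\mathbb Z\cap[0,1]$. It equals $\operatorname{sign}(L_p(h)-\theta)$ when $|L_p(h)-\theta|\ge\varepsilon/8$, and $*$ otherwise. These functions have VC dimension at most $\mathrm{fat}(\varepsilon/8)=b(\varepsilon/4)$. Alice names an extension from Lemma A.1(b). Any $p'$ consistent with that extension has $\|L_p-L_{p'}\|_\infty<3\varepsilon/8$, so Bob can minimize $F_{p',q}$. ∎

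By Theorem 1, this one-way protocol is near-optimal among all interactive randomized protocols, for every binary class.

### 4.2 Comparison with the Upper Bound for VC Classes

In the model of Kane et al. (2019), the domain may be infinite, the inputs are finite samples, and sending an example or a bit costs one unit. We take the two samples to have equal size.

**Theorem 10.** *Fix $d\ge1$. In this model, proper agnostic learning of halfspaces in $\mathbb R^d$ has randomized and deterministic complexity $\widetilde\Theta(\varepsilon^{-2d/(d+1)})$. The same holds for a subclass of VC dimension $d$. For deterministic protocols, the lower bound also holds when the output may be an arbitrary classifier determined by the transcript.*

The proof is in Appendix B. In particular, half-planes require $\widetilde\Theta(\varepsilon^{-4/3})$ units. Kane et al. pose their question for deterministic protocols, so Theorem 10 settles it for both proper and improper outputs.

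## 5 Conclusion

We showed that the blame dimension determines the two-party communication complexity of proper agnostic learning for every finite class and bounded loss, with or without randomness. For binary classification, it coincides with the complexity of transmitting all risks, and this gives tight exponents for halfspaces and VC classes. The bounds lose powers of $\Lambda$, so they do not determine the dependence on dimension for parametric classes. They also do not cover more than two players, or randomized protocols with improper outputs.

## Appendix A: Technical Lemmas

Let $\mathcal C$ be a class of partial functions $[N]\to\{-1,+1,*\}$. It *shatters* $S\subseteq[N]$ if every $\pm1$ pattern on $S$ is attained, and its VC dimension is the largest size of such a set. Let $\mathrm{sh}(\mathcal C)$ be the number of shattered sets, which is zero exactly when $\mathcal C$ is empty.

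Put $\mathcal C_{j,y}:=\{\chi\in\mathcal C:\chi(j)=y\}$, and let $g_{\mathcal C}(j)$ be a sign $y$ that maximizes $\mathrm{sh}(\mathcal C_{j,y})$, with ties broken by a fixed rule. A *correction at $j$* replaces $\mathcal C$ by $\mathcal C_{j,-g_{\mathcal C}(j)}$.

**Lemma A.1** (Alon et al., 2021). *Suppose $\mathcal C$ has VC dimension at most $k$, and let $T:=k\log_2(N+1)$.*

*(a) Any sequence of more than $T$ corrections empties $\mathcal C$.*

*(b) There is a family of at most $(N+1)^T$ total functions that contains an extension of every $\chi\in\mathcal C$.*

*Proof.* A set shattered by $\mathcal C_{j,+1}$ or $\mathcal C_{j,-1}$ does not contain $j$. If both shatter $S$, then $\mathcal C$ shatters $S\cup\{j\}$. Hence
$$\mathrm{sh}(\mathcal C_{j,+1})+\mathrm{sh}(\mathcal C_{j,-1})\le\mathrm{sh}(\mathcal C),$$
so each correction at least halves $\mathrm{sh}$. Initially $\mathrm{sh}(\mathcal C)\le(N+1)^k$, which proves (a).

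For (b), keep correcting at indices where $\chi(j)=-g_{\mathcal C}(j)$. This never removes $\chi$, so it stops within $T$ steps. The final $g_{\mathcal C}$ extends $\chi$ and is determined by the sequence of indices. ∎

The next lemma is a form of the level-one inequality (see O'Donnell, 2014).

**Lemma A.2.** *Let $x$ have a product distribution on $\{\pm1\}^m$, and let $f>0$ satisfy $\max f\le r\min f$. Then $u:=\mathbb E[xf]/\mathbb Ef-\mathbb Ex$ satisfies $\|u\|^2\le2\log r$.*

*Proof.* By Jensen's inequality and then Hoeffding's lemma,
$$e^{\|u\|^2}\le\mathbb E\Big[\frac{f}{\mathbb Ef}\,e^{\langle u,x-\mathbb Ex\rangle}\Big]\le r\,e^{\|u\|^2/2}.\qquad∎$$

**Lemma A.3.** *Let $f$ be as in Lemma A.2, and put $G(w):=\log\mathbb E_{\mu_w}f$. Let $w(\xi):=(w_i(\xi_i))_{i\le m}$, where $|w_i(1)-w_i(-1)|\le\delta\le1$. For uniform $\xi$ and any $t>0$, with probability at least $1-4e^{-t}$,*
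$$|G(w(\xi))-G(w(-\xi))|\le C\delta\sqrt{t\log r}.$$

*Proof.* The gradient $\nabla G(w)$ is the vector $u$ of Lemma A.2 for the distribution $\mu_w$. So $\|\nabla G\|^2\le2\log r$.

As a function of $w_i$ alone, $\mathbb E_{\mu_w}f$ is proportional to $\cosh(w_i+a)/\cosh w_i$ for some real $a$. Thus
$$\partial_iG=\frac{\sinh a}{\cosh(w_i+a)\cosh w_i},$$
which changes by a factor of at most $e^2$ when $w_i$ moves by at most one.

Let $\Psi(\xi):=G(w(\xi))$, and let $\xi^{(i)}$ be $\xi$ with its $i$-th sign flipped. For every $\xi$, we obtain
$$\sum_i\big(\Psi(\xi)-\Psi(\xi^{(i)})\big)^2\le B:=2e^4\delta^2\log r.$$
Any function on the uniform cube with this property satisfies $\Pr(|\Psi-\mathbb E\Psi|>C\sqrt{Bt})\le2e^{-t}$ (Boucheron et al., 2013, Theorem 5.3). Apply this at $\xi$ and at $-\xi$. ∎

**Lemma A.4** (Bar-Yossef et al., 2004). *For $\kappa\ge2$, any bounded-error randomized protocol that distinguishes close from far inputs in $\{0,\dots,\kappa\}^m$ uses $\Omega(m/\kappa^2)$ bits.*

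**Lemma A.5** (Batson et al., 2012). *For any finite set of vectors $y_j\in\mathbb R^k$, there are weights $a_j\ge0$, at most $4k$ of them nonzero, such that*
$$\sum_jy_jy_j^\top\preceq\sum_ja_jy_jy_j^\top\preceq9\sum_jy_jy_j^\top .$$

## Appendix B: Proof of Theorem 10 (Halfspaces)

For $a\in\mathbb R^d$ and a point $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, let $h_a(y,t):=+1$ if $t\le\langle a,(y,1)\rangle$, and $-1$ otherwise. These halfspaces form a class of VC dimension $d$.

Both this class and the class of all halfspaces induce $O_d(N^d)$ labelings on $N$ points. Such classes have $\varepsilon$-approximations of size $\widetilde O(\varepsilon^{-2d/(d+1)})$ (Matoušek et al., 1993). Exchanging these gives the upper bound, as in Kane et al. (2019). We turn to the lower bound.

**Step 1: A Fourier estimate.** This step follows the Fourier method of discrepancy theory (Beck and Chen, 1987). Let $A:=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. For $u\in\mathbb R^A$, define
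$$\Psi_y(t):=\sum_{a\in A}u_ah_a(y,t),\qquad M:=\sup_{y,t}|\Psi_y(t)|,\qquad P(\omega):=\sum_{a\in A}u_ae^{i\langle\omega,a\rangle}.$$

Fix $y\in[0,1]^{d-1}$ and $\tau:=1/(4n)$. The function $\Psi_y(t)-\Psi_y(t+\tau)$ is bounded by $2M$ and supported in $[-1,d]$. Its Fourier transform at $s$ has modulus $2|1-e^{is\tau}|\,|P(sy,s)|/|s|$, and $|1-e^{is\tau}|\ge\sqrt2$ for $s\in[2\pi n,4\pi n]$.

Apply Plancherel's theorem, integrate over $y$, and substitute $\omega=(sy,s)$. This gives
$$4(d+1)M^2\ge\frac4\pi\int_Q\frac{|P(\omega)|^2}{\omega_d^{d+1}}\,d\omega,\qquad Q:=[0,2\pi n]^{d-1}\times[2\pi n,4\pi n].$$
The box $Q$ is a full period of $P$, so $\int_Q|P|^2=(2\pi n)^d\|u\|_2^2$. Hence, for some $c_d>0$,
$$M\ge2c_dn^{-1/2}\|u\|_2\ge2\gamma\|u\|_1,\qquad\gamma:=c_dn^{-(d+1)/2}.\tag{7}$$

**Step 2: Pass to a finite problem.** Choose one point of $\mathbb R^d$ for each sign pattern of $(h_a)_{a\in A}$, and let $\mathcal Z$ consist of these points with both labels. There are $O_d(n^{d^2})$ such points. Let $\mathcal H$ be the restriction of the class to them, so that $\Lambda=O_d(\log(en/\varepsilon))$.

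The convex hull of the vectors $(1-2\ell(h_a,z))_{a\in A}$, for $z\in\mathcal Z$, has support function $M$ in direction $u$. By (7), it contains $[-2\gamma,2\gamma]^A$. Therefore $b(2\gamma)=\mathrm{fat}(\gamma)\ge n^d$. Take the largest $n$ with $\gamma\ge3\varepsilon$. Theorem 1 gives
$$R_\varepsilon=\widetilde\Omega(n^d)=\widetilde\Omega(\varepsilon^{-2d/(d+1)}).$$

On this domain, an example can be sent with $O(\Lambda)$ bits. By Hoeffding's inequality, each player can also replace a distribution by a sample of a common size $O(\Lambda/\varepsilon^2)$ that preserves all risks to within $\varepsilon/8$. So the lower bound transfers to the model of Kane et al., after rescaling $\varepsilon$ by a constant.

**Step 3: Deterministic improper protocols.** Let $m:=n^d$. By the same sampling argument, there are samples of a common size whose distributions $p_x$ shatter $(h_a)_{a\in A}$ at scale $\varepsilon$. Let $q_x$ be $p_x$ with its labels flipped.

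Take distinct $x,x'$ that each have $\lfloor m/2\rfloor$ positive entries. Both crossed inputs $(p_x,q_{x'})$ and $(p_{x'},q_x)$ have $\mathrm{OPT}\le1-2\varepsilon$. For any classifier whatsoever, its objective values on these two inputs sum to $2$. So no output is correct for both.

By the rectangle property of deterministic protocols, the inputs $(p_x,q_x)$ and $(p_{x'},q_{x'})$ must have different transcripts. The protocol therefore needs $\log_2\binom m{\lfloor m/2\rfloor}\ge m-\log_2(m+1)$ bits, and hence $\widetilde\Omega(m)$ units. ∎
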